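# Three relays suffice: Almost entropic functions in single source networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a single source network can be as complicated as the cone $\bar\Gamma_N^*$ of almost entropic functions of $N$ variables. The networks with which Chan and Grant showed this have exponentially many intermediate nodes, or relays. This paper determines how many relays are needed when sinks may request arbitrary sets of sessions and no secrecy is required. For every $N$ we construct a two-hop network with three relays whose vanishing-error capacity region has $\bar\Gamma_N^*$ as a linear section. For $N\ge4$, three is the minimum: with two relays, routing is optimal and the region is an explicit polyhedral cone. Under weak secrecy constraints with arbitrary wiretap sets, one session and two relays suffice to obtain $\bar\Gamma_N^*$, and achievability is undecidable with one relay.

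## I. Introduction

For a single multicast session, network coding attains the min-cut bound, and linear codes are enough [1], [2]. With several sessions the problem changes character. Chan and Grant [3] built networks whose capacity regions determine $\bar\Gamma_N^*$. This cone is not polyhedral for $N\ge4$ [4]. Following undecidability results for exact network coding [5], Yashfe proved that membership in it is undecidable when $N$ is part of the input [6].

The difficulty survives strong restrictions on the traffic. Chan and Grant found it in single source networks with two nested sessions, or with one session and secrecy constraints [7], [8]. Related reductions are known for two unicast sessions [9] and for secure unicast [10]. All of these constructions use more relays as the simulated problem grows. Index coding [11] needs only one node that combines messages, but when it is drawn as a single source network, a growing number of relays supply the side information.

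The known results for few relays point the other way. For example, multilevel diversity systems with three encoders have polyhedral rate regions [12], [13]. In those systems the demands are nested, and a sink reads each encoder completely or not at all. Chan and Grant [7] close by asking which networks and connection requirements give polyhedral regions. One might hope that every single source network with a handful of relays does.

We show that, for arbitrary demands and without secrecy, the boundary lies between two relays and three. The hard networks can be viewed as storage systems. A source writes to three servers, and each user downloads a limited amount from each server to recover some of the files. These networks have many sessions, and their demands are not nested. With secrecy constraints we keep the single session setting of [7] and use even fewer relays.

Section II gives the model and two lemmas. Section III constructs the three relay network, and Section IV proves that routing is optimal for two relays. Section V treats secure multicast, and Section VI draws the consequences.

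## II. Background

A network is a directed acyclic graph without parallel links. All sessions originate at one node $o$, which has no incoming links. A *relay* is any other node with an outgoing link. The messages $T_s$, $s\in\mathcal S$, are independent and uniform, and each sink demands a subset of them. Link $e$ carries a message $W_e$ computed from the inputs and private randomness of its tail. There may also be adversaries, each observing a specified set of links. Logarithms are to base two.

**Definition 1.** A nonnegative rate-capacity tuple $(\lambda,\omega)$ is *achievable* if there is a sequence of codes, with normalizing constants $r\to\infty$ and error probability tending to zero, whose alphabet sizes satisfy
$$\log|T_s|=r\lambda_s+o(r),\qquad \log|W_e|\le r\omega_e+o(r),$$
and such that $I(T_{\mathcal S};W_{\mathcal B})=o(r)$ for each adversary's link set $\mathcal B$. The *capacity region* is the set of achievable tuples.

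This is the asymptotic notion of [7], with weak secrecy. Without adversaries we may fix the private randomness and take the codes to be deterministic.

A *polymatroid* is a monotone submodular set function vanishing on $\emptyset$. We write $g(\alpha|\beta)=g(\alpha\cup\beta)-g(\beta)$. A function is *almost entropic* if it is a limit of entropy functions. These functions form a closed convex cone of polymatroids [14]. A conditional entropy function is an average of entropy functions, so conditioning preserves almost entropicity. Grouping variables also preserves it.

Given codes as in Definition 1, we always pass to a subsequence on which $H(\cdot)/r$ converges for every set of session and link messages. The limit is denoted by $\mathsf H$, and its mutual information by $\mathsf I$. It is almost entropic. By Fano's inequality, it satisfies the decoding constraints exactly.

A tuple of random variables is *quasi-uniform* if every subtuple is uniform on its support. We use the following known result, in which $r\to\infty$ can be arranged by taking independent copies.

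**Proposition 1** ([8, Proposition 3.2]). *For every almost entropic $u$ there is a sequence of quasi-uniform tuples $(U_j)$, with constants $r\to\infty$, such that $H(U_\gamma)=ru(\gamma)+o(r)$ for every $\gamma$, and $H(U_j|U_\gamma)=0$ whenever $u(j|\gamma)=0$.*

We also use random binning [15].

**Lemma 1.** *Suppose that $X$ has at most $L$ possible values for each value of $Y$. There is a function $\phi$ with at most $\lceil rL\rceil$ values such that $X$ can be recovered from $(\phi(X),Y)$ with error probability at most $1/r$.*

*Proof.* Choose $\phi$ uniformly at random. Each wrong candidate collides with $X$ with probability at most $1/(rL)$. ∎

The following notation is used throughout. Let $\mathcal N=\{1,\dots,N\}$ and $m=2^N-1$. Fix $m$ orderings of $\mathcal N$ such that every subset is an initial segment of at least one. Put
$$\mathcal J(\alpha)=\{1,\dots,m\}\times\alpha,\qquad \mathcal J=\mathcal J(\mathcal N).$$
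For $j=(k,i)\in\mathcal J$, let $\operatorname{pre}(j)$ be the set of elements preceding $i$ in ordering $k$. Given $h:2^{\mathcal N}\to\mathbb R$ with $h(\emptyset)=0$, define
$$v=h(\mathcal N),\qquad b_j=b_{ki}=h(i\,|\operatorname{pre}(j)).$$
If $\alpha$ is an initial segment of ordering $k$, then
$$\sum_{i\in\alpha}b_{ki}=h(\alpha).\tag{1}$$

**Lemma 2.** *If $h$ is almost entropic, there is an almost entropic $u$ on $\mathcal J$ such that, for all $\alpha$, $k$ and $j$,*
$$u(\mathcal J(\alpha))=h(\alpha),\qquad u(\{k\}\times\mathcal N)=v,\qquad u(j)=u\big(j\,|\,\mathcal J(\operatorname{pre}(j))\big)=b_j.$$

*Proof.* Take $U_1,\dots,U_N$ from Proposition 1. For $j=(k,i)$, the variable $U_i$ has $2^{rb_j+o(r)}$ possible values given $U_{\operatorname{pre}(j)}$. Let $K_j$ be the function of $U_i$ supplied by Lemma 1. Let $u$ be a subsequential limit of the normalized entropy functions of $(K_j)$.

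Clearly $u(j)\le b_j$ and $u(\mathcal J(\alpha))\le h(\alpha)$. If $\alpha$ is an initial segment of ordering $k$, successive decoding and Fano's inequality give $u(\{k\}\times\alpha)\ge h(\alpha)$. By (1), all these inequalities are equalities. Finally, $\{j\}\cup\mathcal J(\operatorname{pre}(j))$ contains $\{k\}\times(\operatorname{pre}(j)\cup\{i\})$. Hence $u(j|\mathcal J(\operatorname{pre}(j)))\ge b_j=u(j)$, and equality follows. ∎

## III. Multicast with Three Relays

We construct a network $\mathcal G_N$ and a rate-capacity tuple $\mathsf T(h)$. Let $n=2m+2$. The sessions fall into two groups,
$$\mathcal X=\{V,P_1,\dots,P_{m+1}\}\cup\{S_{ki}:(k,i)\in\mathcal J\},\qquad \mathcal Y=\{Y_1,\dots,Y_n\}.$$
Session $S_{ki}$ has rate $b_{ki}$, and every other session has rate $v$. Each group therefore has total rate $nv$. We use the name of a session for its message, and abbreviate
$$S_k=(S_{ki})_{i\in\mathcal N},\qquad Z=(P_k,Y_{2k})_{1\le k\le m}.$$

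The source has a link of capacity $nv$ to each of three relays $A,B,C$. The same letters denote the messages on these links. Every other link goes from a relay to a sink. The table lists the sinks and the capacities of their incoming links, with a dash for an absent link.

| Type | Range | Demand | From $A$ | From $B$ | From $C$ |
|---|---|---|---|---|---|
| 1 | | $\mathcal X$ | – | $nv$ | – |
| 2 | | $\mathcal Y$ | – | – | $nv$ |
| 3 | | $\mathcal X,\mathcal Y$ | $nv$ | $nv$ | – |
| 4 | | $\mathcal X,\mathcal Y$ | $nv$ | – | $nv$ |
| 5 | $1\le k\le m+1$ | $P_k,Y_{<2k}$ | $nv$ | – | $(2k-1)v$ |
| 6 | $1\le k\le m$ | $S_k,Y_{>2k}$ | $nv$ | – | $(n-2k)v$ |
| 7 | $1\le k\le m$ | $V,P_k,S_k,Y_{2k}$ | $nv$ | $3v$ | – |
| 8 | | $V,P_{m+1},Y_n$ | $nv$ | $2v$ | – |
| 9 | $\emptyset\ne\alpha\subseteq\mathcal N$ | $Z,S_{\mathcal J(\alpha)}$ | $nv$ | $mv+h(\alpha)$ | $mv$ |

The topology and demands depend only on $N$. The rates and capacities form $\mathsf T(h)$, which is an injective linear function of $h$.

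Conditioned on $A$, sinks of types 1–4 force each of $\mathcal X$ and $\mathcal Y$ to be an independent family that determines the other. From the remaining sinks we use only upper bounds on entropies. Types 5–8 describe $V$ as a product of the $Y_l$, with $P_k$ and $S_k$ the partial products on either side of $Y_{2k}$. This structure turns the two independence conditions into $m$ of them, one for each ordering.

**Theorem 1.** *If $\mathsf T(h)$ is achievable on $\mathcal G_N$, then $h$ is almost entropic. In fact,*
$$h(\alpha)=\mathsf H(S_{\mathcal J(\alpha)}\,|\,A,Z)\quad\text{for all }\alpha\subseteq\mathcal N.\tag{2}$$

*Proof.* Let $g=\mathsf H(\cdot\,|A)$. The type 1 sink gives $\mathsf H(\mathcal X|B)=0$. Since $\mathsf H(B)\le nv=\mathsf H(\mathcal X)$, we also have $\mathsf H(B|\mathcal X)=0$. The type 3 sink now gives $g(\mathcal Y|\mathcal X)=0$. Thus
$$nv\ge g(\mathcal X)=g(\mathcal X,\mathcal Y)\ge 2nv-\mathsf H(A)\ge nv.$$
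On a single session, $g$ is at most the rate. By subadditivity, $g$ therefore equals the total rate on every subset of $\mathcal X$. Types 2 and 4 give the same conclusion for $\mathcal Y$.

For any sink, the value of $g$ on its demand is at most the sum of its capacities from $B$ and $C$. Types 5–8 yield
$$g(P_k|Y_{<2k})=0,\qquad g(S_k|Y_{>2k})=0,\tag{3}$$
$$g(V,P_k,S_k,Y_{2k})\le3v,\tag{4}$$
$$g(Y_n|V,P_{m+1})=0.\tag{5}$$
By (5) and the first part of (3) with $k=m+1$, we have $g(V,Y_{<n})=g(V,\mathcal Y)=nv$. Hence
$$g(V|Y_{<n})=v.\tag{6}$$

Fix $k\le m$. By (3), $P_k$, $Y_{2k}$ and $S_k$ are determined under $g$ by disjoint parts of the independent family $\mathcal Y$. They are therefore independent, and
$$g(P_k,Y_{2k})=2v,\qquad g(P_k,Y_{2k},S_k)=3v.$$
The pair $(P_k,Y_{2k})$ is determined by $Y_{<n}$, so (6) gives $g(P_k,Y_{2k},V)=3v$. Comparing these two triples with (4), we obtain
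$$g(V|P_k,Y_{2k},S_k)=0,\qquad g(S_k|P_k,Y_{2k},V)=0.$$

It follows that $(Z,S_k)$ determines $V$, and then all of $S_1,\dots,S_m$. Thus
$$g(Z,S_k)\ge g(V,P_1,\dots,P_m,S_1,\dots,S_m)=(2m+1)v.$$
On the other hand, $g(Z)\le2mv$ and $g(S_{ki}|Z)\le b_{ki}$, where $\sum_i b_{ki}=v$. Equality must hold throughout, so
$$g(Z)=2mv,\qquad g\big((S_{ki})_{i\in\alpha}\,|\,Z\big)=\sum_{i\in\alpha}b_{ki}.$$

Given a nonempty $\alpha$, choose an ordering $k$ of which it is an initial segment. By (1), $g(S_{\mathcal J(\alpha)}|Z)\ge h(\alpha)$. The type 9 sink gives $g(Z,S_{\mathcal J(\alpha)})\le2mv+h(\alpha)$, which is the opposite inequality. This proves (2), whose right side is almost entropic. ∎

For the converse we need a group in which to form the product. Chan and Yeung [16] approximate entropy functions by coset variables of symmetric groups. Our sessions must carry whole group elements, so the entropy of the group may exceed that of the coset variables only negligibly. Applying their construction to the support of a quasi-uniform tuple achieves this.

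**Lemma 3.** *Let $u$ be almost entropic on $\mathcal J$. There is a sequence of finite sets $\Omega$, with functions $f_j$ on $\Omega$ and constants $r\to\infty$, such that:*

1. *$\log(|\Omega|!)=ru(\mathcal J)+o(r)$;*
2. *for each $\gamma\subseteq\mathcal J$, the tuple $(f_j\circ\sigma)_{j\in\gamma}$ takes $2^{ru(\gamma)+o(r)}$ values as $\sigma$ ranges over the permutations of $\Omega$;*
3. *if $u(\gamma)=u(\mathcal J)$, this tuple determines $\sigma$.*

*Proof.* Apply Proposition 1 and call its normalizing constant $\rho$. Let $\Omega$ be the joint support, let $q=|\Omega|$, and let $f_j$ be the coordinate maps. The map $f_\gamma=(f_j)_{j\in\gamma}$ takes $q_\gamma=2^{\rho u(\gamma)+o(\rho)}$ values, each on $q/q_\gamma$ points. The number of distinct maps $f_\gamma\circ\sigma$ is therefore
$$\frac{q!}{\big((q/q_\gamma)!\big)^{q_\gamma}}.$$
Since $(a/e)^a\le a!\le a^a$, its logarithm differs from $q\log q_\gamma$ by at most $q\log e$. Set $r=q\rho$. As $\rho\to\infty$, part 2 follows, and part 1 is the case $\gamma=\mathcal J$. If $u(\gamma)=u(\mathcal J)$, Proposition 1 makes $f_\gamma$ injective, which gives part 3. ∎

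**Theorem 2 (Converse).** *If $h$ is almost entropic, then $\mathsf T(h)$ is achievable on $\mathcal G_N$.*

*Proof.* Apply Lemma 3 to the function $u$ of Lemma 2. For permutations $y_1,\dots,y_n$ of $\Omega$, form the compositions
$$\sigma=y_n\cdots y_1,\qquad p_k=y_{2k-1}\cdots y_1,\qquad s_k=y_n\cdots y_{2k+1}.$$
They satisfy
$$\sigma=s_k\,y_{2k}\,p_k\quad(k\le m),\qquad \sigma=y_n\,p_{m+1}.\tag{7}$$
Define a word $w$, with one coordinate per session, by
$$w_V=\sigma,\qquad w_{P_k}=p_k,\qquad w_{S_{ki}}=f_{ki}\circ s_k,\qquad w_{Y_l}=y_l.$$
Let $\mathcal W$ be the set of these words, so that $\log|\mathcal W|=rnv+o(r)$. By part 3 of Lemma 3, the coordinates $(w_{S_{ki}})_{i\in\mathcal N}$ determine $s_k$.

Take the alphabet of each session to be the set of values of its coordinate. By Lemmas 2 and 3, these alphabets have the required rates. Identify each with a cyclic group in any way, and let $G$ be the direct product. Then $\log|G|=2rnv+o(r)$.

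We cover $G$ by translates of $\mathcal W$, a device familiar from index coding [17]. Choose
$$L=\left\lceil\frac{|G|}{|\mathcal W|}(1+\ln|G|)\right\rceil$$
independent uniform translates. Each point is missed with probability less than $1/|G|$, so some choice covers $G$. Note that $\log L=rnv+o(r)$.

The source writes its message tuple as $t+w$, where $t+\mathcal W$ belongs to the cover and $w\in\mathcal W$. It sends the index of $t$ to $A$, the messages $\mathcal X$ to $B$, and the messages $\mathcal Y$ to $C$. Relay $A$ forwards the index on all its links. For a sink that knows $t$, knowing a message is the same as knowing the corresponding coordinate of $w$.

On each link to a sink of types 1–8, relays $B$ and $C$ forward the demanded messages that they hold. These fit the stated capacities. Decoding proceeds as follows.

- Types 1 and 2 receive their demands directly.
- Types 4–6 multiply the appropriate $y_l$ and, where needed, apply the $f_{ki}$.
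- Types 7 and 8 solve (7) for the missing factor.
- Type 3 knows every product $y_l\cdots y_1$. It is $p_k$ for $l=2k-1$, it is $s_k^{-1}\sigma$ for $l=2k<n$, and it is $\sigma$ for $l=n$. These products determine all the $y_l$.

For the type 9 sink indexed by $\alpha$, relays $B$ and $C$ forward $Z$, using rate $mv$ each. By (7),
$$w_{S_{ki}}=(f_{ki}\circ\sigma)\circ(y_{2k}p_k)^{-1}.$$
Given $t$ and $Z$, the messages $S_{\mathcal J(\alpha)}$ are therefore determined by $(f_j\circ\sigma)_{j\in\mathcal J(\alpha)}$. They have at most $2^{rh(\alpha)+o(r)}$ possible values. Relay $B$ holds these messages and sends their bin index from Lemma 1, at rate $h(\alpha)$. Computing that index requires no knowledge of $t$ or $\mathcal Y$. The total error probability is at most $m/r$. ∎

## IV. Multicast with Two Relays

Now consider any single source network with at most two relays, arbitrary demands and no adversaries. Give missing links capacity zero. Name the relays $a,b$ so that there is no link from $b$ to $a$. Links from $a$ to $b$, and from the source to sinks, are allowed.

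For a vector $x\in\mathbb R^{\mathcal S}$, write $x(\alpha)=\sum_{s\in\alpha}x_s$. A demand at a relay can be moved to a new sink attached to it by a link of capacity $\lambda(\mathcal S)$. We may thus assume that sinks have no outgoing links.

**Theorem 3.** *On such a network, a nonnegative tuple $(\lambda,\omega)$ is achievable if and only if there are $x,y,z\in\mathbb R^{\mathcal S}$ with*
$$0\le z\le x,\qquad z\le y,\qquad x+y-z\le\lambda,\tag{8}$$
$$(\lambda-x)(\mathcal S)\le\omega_{oa},\qquad(x-z)(\mathcal S)\le\omega_{ob},\qquad(\lambda-y)(\mathcal S)\le\omega_{ob}+\omega_{ab},\tag{9}$$
*and, for each sink $t$ with demand $\delta\subseteq\mathcal S$,*
$$\begin{aligned}z(\delta)&\le\omega_{ot},& x(\delta)&\le\omega_{ot}+\omega_{bt},\\ y(\delta)&\le\omega_{ot}+\omega_{at},\qquad&\lambda(\delta)&\le\omega_{ot}+\omega_{at}+\omega_{bt}.\end{aligned}\tag{10}$$
*Every achievable tuple is achievable by routing, that is, by splitting, copying and forwarding messages.*

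A *base* of a polymatroid $F$ on $\mathcal S$ is a vector $p\ge0$ with $p(\alpha)\le F(\alpha)$ for all $\alpha$, and with equality for $\alpha=\mathcal S$. Bases always exist. We use two further facts from Edmonds' theory [18, Ch. 44], with bars denoting complements in $\mathcal S$.

- A vector $c\ge0$ dominates some base of $F$ if $F(\mathcal S)-F(\alpha)\le c(\bar\alpha)$ for all $\alpha$.
- Every base of a sum of two polymatroids is a sum of bases of the two.

*Proof of Theorem 3.* Suppose (8)–(10) hold. Split each session into four parts, with rates given by $z$, $y-z$, $x-z$ and $\lambda-x-y+z$. Assign these to neither relay, to $a$ only, to $b$ only, and to both. By (9), the relays can be supplied with their parts. A sink can obtain a part from the source or from any relay holding it. The inequalities (10) are the fractional Hall conditions for assigning its demanded parts to its three links. Routing therefore succeeds.

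Conversely, suppose the tuple is achievable. Let $A$ and $B$ denote everything received by $a$ and $b$, and let $T=T_{\mathcal S}$. Define the polymatroids
$$f_A(\alpha)=\mathsf H(T_\alpha|A),\qquad f_B(\alpha)=\mathsf H(T_\alpha|B),\qquad f_{AB}(\alpha)=\mathsf H(T_\alpha|A,B).$$
Let $x,y,z$ be any bases of $f_A,f_B,f_{AB}$. The left sides in (9) equal $\mathsf H(A)$, $\mathsf H(B|A)$ and $\mathsf H(B)$, so (9) holds. Decodability at $t$, conditioned on $(A,B)$, on $A$, on $B$ or on nothing, gives (10). It remains to choose bases that also satisfy (8).

Fix a base $z$ of $f_{AB}$. Then $z\le\lambda$, and $z(\beta)\le\min\{f_A(\beta),f_B(\beta)\}$ for all $\beta$. Define
$$F_A(\alpha)=\min_{\beta\supseteq\alpha}\,[f_A(\beta)-z(\beta)],\qquad F_B(\alpha)=\min_{\gamma\supseteq\alpha}\,[f_B(\gamma)-z(\gamma)].$$
These functions vanish on $\emptyset$ and are monotone. Taking the union and intersection of minimizers shows that they are submodular. Put $F=F_A+F_B$, and let $\beta,\gamma$ be minimizers for a given $\alpha$. Then
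$$\begin{aligned}
F(\mathcal S)-F(\alpha)&=\mathsf H(T|A,T_\beta)+\mathsf H(T|B,T_\gamma)-z(\bar\beta)-z(\bar\gamma)\\
&\overset{(a)}{\le}\mathsf H(T|T_{\beta\cap\gamma})+\mathsf H(T|A,B,T_{\beta\cup\gamma})-z(\bar\beta\cup\bar\gamma)-z(\bar\beta\cap\bar\gamma)\\
&\overset{(b)}{\le}(\lambda-z)(\bar\beta\cup\bar\gamma)\\
&\le(\lambda-z)(\bar\alpha).
\end{aligned}$$
Step (a) is submodularity, since $A$ and $B$ are functions of $T$. Step (b) uses independence of the messages and
$$z(\bar\beta\cap\bar\gamma)\ge f_{AB}(\mathcal S)-f_{AB}(\beta\cup\gamma)=\mathsf H(T|A,B,T_{\beta\cup\gamma}).$$
By the two facts above, $F_A$ and $F_B$ have bases $x'$ and $y'$ with $x'+y'\le\lambda-z$. Then $x=x'+z$ and $y=y'+z$ are bases of $f_A$ and $f_B$, and (8) holds. ∎

## V. Secure Multicast

Theorem 3 fails once adversaries are present, because secrecy can impose independence conditions directly. This is the mechanism behind the correspondence between ideal secret sharing and matroids [19].

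The network $\mathcal G_N^{\mathrm s}$ has one session $T$, of rate $v$, and two relays $A,B$. Each relay is fed by a source link of capacity $v$. For every $j\in\mathcal J$ there is a sink demanding $T$, with three incoming links:

- a link from $A$ of capacity $b_j$, whose message is called $K_j$;
- a link from the source of capacity $b_j$, whose message is called $E_j$;
- a link from $B$ of capacity $v-b_j$.

For every $j$, one adversary observes $E_j$ and $L_j=K_{\mathcal J(\operatorname{pre}(j))}$. The topology and wiretap sets depend only on $N$. The rate and capacities form a tuple $\mathsf T^{\mathrm s}(h)$ that is linear in $h$.

**Theorem 4.** *The tuple $\mathsf T^{\mathrm s}(h)$ is achievable on $\mathcal G_N^{\mathrm s}$, with weak secrecy, if and only if $h$ is almost entropic. This holds whether or not the relays may use private randomness.*

*Proof.* Suppose the tuple is achievable, and write $A$ for the message received by relay $A$. Decodability gives $\mathsf I(T;E_j,K_j)\ge v-(v-b_j)=b_j$. Hence
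$$b_j\overset{(a)}{\le}\mathsf I(T;K_j|E_j,L_j)\overset{(b)}{\le}\mathsf I(A;K_j|L_j)\le\mathsf H(K_j|L_j)\le b_j.\tag{11}$$
Step (a) uses secrecy, and (b) uses the Markov chain $(T,E_j)-A-K_{\mathcal J}$. Thus $\mathsf H(K_j|L_j)=b_j$. The same chain of inequalities holds with $L_j$ omitted, and then gives $\mathsf H(K_j|A)=0$. Consequently $\mathsf H(K_{\mathcal J})\le v$.

Let $h'(\alpha)=\mathsf H(K_{\mathcal J(\alpha)})$. Along ordering $k$, the increment of $h'$ at $i$ is at least $b_{ki}$. The increments sum to at most $v=\sum_i b_{ki}$, so each equals $b_{ki}$. By (1), $h=h'$, which is almost entropic.

Conversely, let $h$ be almost entropic. Apply Proposition 1 to the function $u$ of Lemma 2, obtaining a tuple $K_{\mathcal J}$. Encode $K_j$ injectively in $\ell_j=\lceil H(K_j)\rceil$ bits, and let $T$ consist of $\lceil H(K_{\mathcal J})\rceil$ uniform bits. The source draws $K_{\mathcal J}$ independently of $T$. It sends $K_{\mathcal J}$ to $A$ and $T$ to $B$.

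Relay $A$ forwards $K_j$ to sink $j$. The source sends as $E_j$ the bitwise sum of $K_j$ and the first $\ell_j$ bits of $T$. Relay $B$ supplies the remaining bits. The capacities are respected, decoding is exact, and
$$I(T;E_j,L_j)=I(T;E_j|L_j)\le\ell_j-H(K_j|L_j)=o(r).\qquad∎$$

Relay $B$ is needed only because the keys have different sizes. When $h$ is integer valued, we can remove it by splitting the keys into unit pieces, in the manner of Matúš's expansion of polymatroids into matroids [20].

**Theorem 5.** *From an integer valued polymatroid $h$ one can compute a single session secure multicast problem, with one relay, in which rate $1$ is achievable with weak secrecy if and only if $h$ is almost entropic. Every link except the one entering the relay has capacity $1$.*

*Proof.* The case $h=0$ is trivial. Otherwise, delete $B$ from $\mathcal G_N^{\mathrm s}$ and replace sink $j$ by $b_j$ sinks $(j,l)$, $1\le l\le b_j$. Each receives $K_{j,l}$ from $A$ and $E_{j,l}$ from the source, over unit links. Put $K_j=(K_{j,l})_l$ and define $L_j$ as before. Adversary $(j,l)$ observes $E_{j,l}$, $L_j$ and $K_{j,<l}$.

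If rate $1$ is achievable, the argument for (11) gives $\mathsf H(K_{j,l}|L_j,K_{j,<l})=1$ and $\mathsf H(K_{j,l}|A)=0$. Hence $\mathsf H(K_j|L_j)=b_j$ and $\mathsf H(K_{\mathcal J})\le v$, and $h$ is almost entropic as before.

Conversely, use the keys from the proof of Theorem 4, discarding those with $b_j=0$. Over the remaining $j$, let $\ell=\max_j\lceil\ell_j/b_j\rceil=r+o(r)$. Pad $K_j$ to $b_j\ell$ bits and cut it into blocks $K_{j,l}$ of $\ell$ bits. Let $T$ have $\ell$ bits, and send $E_{j,l}=T\oplus K_{j,l}$. Since $H(K_j|L_j)=b_j\ell-o(r)$, the chain rule gives $H(K_{j,l}|L_j,K_{j,<l})=\ell-o(r)$ for every $l$. Each leakage is therefore $o(r)$. ∎

With no relay the single session problem is trivial. Each sink has at most one link, and a positive rate is achievable exactly when every sink has an untapped link of sufficient capacity.

## VI. Implications and Conclusion

The preceding theorems have the following consequences for single source networks.

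1. **Three relays are necessary and sufficient.** Let $N\ge4$, with arbitrary demands and no secrecy. The least number of relays in a network whose capacity region has $\bar\Gamma_N^*$ as a linear section is three. Theorems 1 and 2 give sufficiency. With fewer relays the region is polyhedral by Theorem 3, whereas $\bar\Gamma_N^*$ is not [4].

2. **Polyhedral bounds are not tight.** The regions of $\mathcal G_4$ and $\mathcal G_4^{\mathrm s}$ are not polyhedral. They differ from the LP bound, even after finitely many linear information inequalities are added to it.

3. **Linear codes are insufficient on $\mathcal G_4$ and $\mathcal G_4^{\mathrm s}$.** For linear codes over finite fields, (2) and the proof of Theorem 4 express $h$ as a limit of scaled rank functions of subspaces. Such an $h$ satisfies Ingleton's inequality, which some entropy functions of four variables violate [21].

4. **Achievability of integer tuples is undecidable** for three relays without secrecy, and for one relay and one session with weak secrecy. Here the network is part of the input. No algorithm decides, given $N$ and an integer vector $h$, whether $h\in\bar\Gamma_N^*$ [6, Theorem 1]. After checking the polymatroid axioms, either Theorems 1 and 2 or Theorem 5 reduce that question to achievability. In both settings, one relay fewer makes the problem decidable.

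Two questions are not settled here. The network $\mathcal G_N$ uses $O(N2^N)$ sessions, while the incremental multicast network of [7] uses two nested sessions and many relays. It would be interesting to know whether both numbers can be bounded independently of $N$ without secrecy constraints. For secure multicast, the one relay network of Theorem 5 depends on $h$. It therefore does not decide whether a fixed one relay network can have a non-polyhedral region.
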